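\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{oss}{Observation}

\newcommand{\BB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}

\title{On the Minimal Adversarial Perturbation\\ with Optimal Estimation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\IEEEtitleabstractindextext{%
\begin{abstract}
The robustness of a classifier $f$ at an input $x$ is measured by the Euclidean distance $d$ from $x$ to the classification boundary. A cheap substitute is the distance $t$ to the boundary along the gradient line. Brau, Rossolini, Biondi and Buttazzo proved that $t\le\rho d$ near the boundary for each $\rho>\sqrt2$, and later curvature-based certificates bound $t-d$ by a term quadratic in the distance.

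This paper determines the exact worst case. Let $\nabla f$ be $M$-Lipschitz and let $\kappa=M/\|\nabla f(x)\|$. For each $\rho>1$ we find, in closed form, the largest number $\Sigma(\rho)$ such that $\kappa d\le\Sigma(\rho)$ implies $t\le\rho d$. The error is cubic, $t-d\le\frac12\kappa^2t^3$, and the gradient line meets the boundary whenever $\kappa d\le0.6469\ldots$; both constants are optimal. For $\kappa t\le1$, we also find the largest radius that can be certified from $f(x)$, $\nabla f(x)$, $M$ and $t$. Finally, sharp estimates are given for ReLU networks and for multi-class classifiers.
\end{abstract}
\begin{IEEEkeywords}
Adversarial Robustness, Deep Neural Networks, Robustness Certificates, Worst-Case Analysis
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{S}{mall} changes to the input of a deep neural network can alter its prediction \cite{biggio,szegedy}. The size of the smallest such change is the distance $d(x)$ of the input $x$ from the classification boundary. Computing it is a non-convex problem, and attacks such as \cite{deepfool,carlini} return only an upper bound.

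Brau, Rossolini, Biondi and Buttazzo \cite{brau} proposed to compute one gradient and then measure, by root finding, the distance $t(x)$ to the boundary in that direction. Their main theorem concerns $C^\infty$ classifiers with a compact regular boundary. It states that, for each $\rho\in(\sqrt2,2)$,
\begin{equation}\label{eq:goal}
d(x)\le t(x)\le\rho\,d(x)
\end{equation}
in a tubular neighborhood of the boundary. This leaves open how small the error really is, and how far from the boundary the estimate can be trusted.

\textbf{This paper.} We answer both questions exactly for classifiers with an $M$-Lipschitz gradient. Let $w_0\approx0.6823$ be the real root of $w^3+w=1$, let $\rho_0=(2w_0-1)^{-1/2}\approx1.656$, and define
\begin{equation}\label{eq:Sigma}
\Sigma(\rho)=\frac{\sqrt{(\rho^2-1)(3\rho^2+1)}}{\rho\,(\rho^2+1)}\quad(1<\rho\le\rho_0),
\qquad
\Sigma(\rho)=\Sigma_0:=\Sigma(\rho_0)\approx0.647\quad(\rho>\rho_0).
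\end{equation}
We prove that \eqref{eq:goal} holds whenever $d(x)\le\Sigma(\rho)\|\nabla f(x)\|/M$, and that no value of $\Sigma$ can be increased. At the factor $\rho^*\approx1.461$ selected in \cite{brau}, the constant in the radius grows from $0.135$ to $0.633$. On the neighborhood where \cite{brau} guarantees a relative error of $46\%$, the error is in fact below $1\%$.

The main idea is to compare the closest boundary point directly with a point of the gradient line, by expanding the classifier around a third point close to both. The second-order terms that the two points share then cancel.

The contributions are the following:
\begin{itemize}
\item Inequality~\eqref{eq:goal} is proved for every $\rho>1$, together with a cubic bound on $t(x)-d(x)$ (Theorem~\ref{thm:main}).
\item The constants in these estimates are shown to be optimal in each dimension $n\ge2$ (Theorem~\ref{thm:sharp}).
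\item The best certificate that also uses the value $f(x)$ is determined. It dominates the closed-form curvature certificate (Theorem~\ref{thm:cert}).
\item Sharp versions are given for non-smooth and multi-class classifiers (Theorem~\ref{thm:relu} and Corollary~\ref{cor:multi}).
\end{itemize}

Section~\ref{sec:background} discusses earlier bounds, and Section~\ref{sec:approach} recalls the estimator. Section~\ref{sec:theory} develops the error theory, Section~\ref{sec:numbers} compares the constants, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background and Related Works}\label{sec:background}
This section fixes the problem and groups the known guarantees by the information they use.

\subsection{Minimum adversarial perturbation problem}
A binary classifier is a continuous function $f:\R^n\to\R$ that predicts the class $\sgn f(x)$. Its boundary is $\BB=\{f=0\}$, and the minimal adversarial perturbation has size
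\begin{equation}\tag{MP}\label{eq:MP}
d(x)=\inf\{\|p-x\|:p\in\BB\}.
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $\inf\emptyset=+\infty$. We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, and $\Omega_\sigma=\{x:d(x)<\sigma\}$.

\subsection{Root-Finding Estimates}
The closest work is \cite[Theorem~2]{brau}. It assumes that $f$ is $C^\infty$, positive outside a ball, and has no critical point on $\BB$. Suppose that $\|\nabla f\|\ge m$ and $\|\nabla^2f\|\le M$ on a tube $\Omega_\delta$ in which closest points are unique. Inside that tube, \cite[Observation~1]{brau} gives for \eqref{eq:goal} the radius
\begin{equation}\label{eq:old}
\min\Bigl\{\frac{2-\rho}{4},\ \rho^2-2\Bigr\}\frac mM,\qquad \sqrt2<\rho<2 .
\end{equation}
Its maximum, about $0.135\,m/M$, is reached at $\rho^*\approx1.461$.

\subsection{Closed-Form Curvature Certificates}
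Moosavi-Dezfooli et al.\ \cite{cure} bounded the minimal perturbation from both sides for a quadratic model of the loss. Entesari, Sharifi and Fazlyab \cite[Section~2]{entesari} gave closed-form bounds for general classifiers, together with methods to compute $M$ for deep networks. Set
\begin{equation}\label{eq:kappa}
\kappa=\frac{M}{\|\nabla f(x)\|},\qquad a=\frac{M|f(x)|}{\|\nabla f(x)\|^2}.
\end{equation}
In the Euclidean case their bounds read
\begin{equation}\label{eq:esf}
\sqrt{1+2a}-1\le\kappa d(x)\le\kappa t(x)\le1-\sqrt{1-2a},
\end{equation}
where the last inequality requires $a\le\frac12$. They need only the \emph{anchored} condition $\|\nabla f(y)-\nabla f(x)\|\le M\|y-x\|$ at the fixed point $x$. Bounds of a similar form appear in \cite[Theorem~2]{chakrabartty}.

Yueksel \cite[Theorem~4.1]{yueksel} bounds the difference between $d(x)$ and the linearized distance $|f(x)|/\|\nabla f(x)\|$ by a multiple of the square of the latter. The higher-order results of that paper concern the approximation of $t(x)$ itself. For the gap $t(x)-d(x)$, the bounds above are quadratic in the distance.

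\subsection{Iterative Certificates}
Singla and Feizi \cite{singla} bound $d(x)$ from below through the Lagrangian dual of \eqref{eq:MP}, which is tractable under curvature bounds. Their certificate can be exact, but it requires solving convex programs in $\R^n$, and hence gradients at many points. Our optimality statements concern estimates based on a single gradient and do not apply to such methods.

\subsection{This work}
The estimator and its multi-class reduction are those of \cite{brau}. What is new is the exact analysis. Three-point inequalities for functions with Lipschitz gradient are a known tool \cite{legruyer,bolbotowski}, and the versions needed here are proved from Taylor's inequality. Summing such inequalities with weights and matching the result by an extremal function is the approach of performance estimation \cite{drori,taylor}. The Lagrangian lower bound in Theorem~\ref{thm:cert} follows the idea of \cite{singla}, except that we bound the dual function from the available data instead of computing it.

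\section{Boundary Distance along the Gradient Line}\label{sec:approach}
This section recalls the quantities introduced in \cite{brau}.

\subsection{The Case of Binary Classifiers}
If $f(x)\ne0$ and $\nabla f(x)\ne0$, let
\begin{equation}\tag{RP}\label{eq:RP}
t(x)=\inf\{s\ge0:f(x+s\nu)=0\},\qquad \nu=-\sgn(f(x))\frac{\nabla f(x)}{\|\nabla f(x)\|}.
\end{equation}
On $\BB$ we set $t=0$. The inequality $d(x)\le t(x)$ always holds, and $t(x)=+\infty$ means that the ray misses the boundary.

\subsection{Extension to Multi-class Classifiers}\label{sec:multi-def}
Let $f:\R^n\to\R^C$ assign the label $l$ to $x$, so that $f_l(x)>f_j(x)$ for all $j\ne l$. Denote by $d_j$ and $t_j$ the values of \eqref{eq:MP} and \eqref{eq:RP} for $f_l-f_j$, with $t_j=+\infty$ if its gradient vanishes at $x$. The minimal perturbation has size $d(x,l)=\min_{j\ne l}d_j$.

The \emph{Closest Boundary} strategy estimates it by $t(x,l)=\min_{j\ne l}t_j$. The \emph{Fast Outer Boundary} strategy solves \eqref{eq:RP} once, for the margin $f_l-\max_{j\ne l}f_j$.

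\section{Sharp Bounds on the Distance from the Classification Boundary}\label{sec:theory}
We first prove the estimate for binary classifiers and show that it is optimal. We then turn to tubular neighborhoods, certificates, non-smooth networks and several classes.

\subsection{Preliminaries}
Two assumptions are used. Each theorem specifies the set $K$ on which it needs the second one.

\begin{ass}\label{ass:basic}
The function $f$ is $C^1$ on $\R^n$, and the sample $x$ satisfies $f(x)\ne0$ and $\nabla f(x)\ne0$.
\end{ass}
\begin{ass}\label{ass:smooth}
For some $M>0$, $f$ is \emph{$M$-smooth} on a convex set $K\ni x$, that is, $\|\nabla f(y)-\nabla f(z)\|\le M\|y-z\|$ for all $y,z\in K$.
\end{ass}

The boundary need not be compact, and closest points need not be unique. With $\kappa$ and $a$ as in \eqref{eq:kappa}, the proofs work with the \emph{normalized classifier}
\begin{equation}\label{eq:normal}
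F(y)=-\sgn(f(x))\frac{M}{\|\nabla f(x)\|^2}\,f\Bigl(x+\frac y\kappa\Bigr)=-a+\nu^Ty+R(y),
\end{equation}
where the second equality defines $R$. The sample is now the origin, and its two distances are $r=\kappa d(x)$ and $\tau=\kappa t(x)$. We keep the name $K$ for the rescaled set. The remainder $R$ is $1$-smooth on $K$, with $R(0)=0$ and $\nabla R(0)=0$. Hence, for $y,z\in K$,
\begin{equation}\label{eq:taylor}
\|\nabla R(z)\|\le\|z\|,\qquad
\bigl|R(y)-R(z)-\nabla R(z)^T(y-z)\bigr|\le\tfrac12\|y-z\|^2 .
\end{equation}

The bounds are expressed through the function
\begin{equation}\label{eq:psi}
\psi(s)=s\sqrt{\frac{2}{\sqrt{1+s^2}}-1},\qquad 0<s\le\sqrt3 .
\end{equation}
In terms of $w=(1+s^2)^{-1/2}\in[\frac12,1)$ we have $\psi(s)/s=\sqrt{2w-1}$, which is less than $1$ and decreasing in $s$. Moreover, $\psi(s)^2=(w^{-2}-1)(2w-1)$ has derivative $-2(w^3+w-1)/w^3$ with respect to $w$, so it is maximal at $w=w_0$.

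As $\rho$ ranges over $(1,\rho_0]$, the value $w=(\rho^2+1)/(2\rho^2)$ ranges over $[w_0,1)$. Substituting it gives $\psi(s)=\Sigma(\rho)$ and $s=\rho\Sigma(\rho)$. It follows that $\Sigma$ is continuous and nondecreasing, that $\max\psi=\Sigma_0<1$, and that
\begin{equation}\label{eq:link}
\rho r\le\sqrt3\quad\text{and}\quad\psi(\rho r)\ge r\qquad\text{whenever } 1<\rho\le\rho_0,\ \ 0<r\le\Sigma(\rho).
\end{equation}

\subsection{Bounding the estimation error}
The next three lemmas refer to \eqref{eq:normal} under Assumptions~\ref{ass:basic} and~\ref{ass:smooth}. The first is a quantitative form of \cite[Lemmas~1 and~2]{brau}: a closest point lies roughly in the direction $\nu$.

\begin{lem}[Acute Angle]\label{lem:angle}
Let $p\in K$ be a zero of $F$ of minimal norm $r<1$, and let $\theta$ be the angle between $p$ and $\nu$. Then $\cos\theta\ge\sqrt{1-r^2}$.
\end{lem}
\begin{proof}
Since $F<0$ on $B(0,r)$, the point $p$ maximizes $F$ on $\overline B(0,r)$. Thus $\nabla F(p)=\lambda p/r$ with $\lambda\ge0$. By \eqref{eq:taylor},
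\[
r^2\ge\|\nabla F(p)-\nu\|^2=\lambda^2-2\lambda\cos\theta+1 .
\]
As $r<1$, this forces $\lambda>0$. The claim follows from $2\lambda\cos\theta\ge\lambda^2+1-r^2\ge2\lambda\sqrt{1-r^2}$.
\end{proof}

Expanding $R$ at the origin gives $R(p)-R(q)\le\frac12(\|p\|^2+\|q\|^2)$, which is the estimate behind \eqref{eq:esf}. A better expansion point gives a bound that vanishes when $p=q$.

\begin{lem}[Three-Point Constraint]\label{lem:three}
If $p,q\in K$ and $p^Tq\ge0$, then
\[
R(p)-R(q)\le\tfrac12\|p-q\|\,\|p+q\| .
\]
\end{lem}
\begin{proof}
We may assume $p\ne q$. Let $\ell=\|p-q\|$ and $h=\|p+q\|$, so that $0<\ell\le h$. The point
\[
z=\Bigl(1-\frac\ell h\Bigr)\frac{p+q}{2}
\]
lies in the triangle with vertices $0,p,q$, and hence in $K$. It has norm $(h-\ell)/2$ and is at distance $\ell/2$ from $(p+q)/2$. By the parallelogram law, $\|p-z\|^2+\|q-z\|^2=\ell^2$. Applying \eqref{eq:taylor} at $z$ to both $p$ and $q$ yields
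\[
R(p)-R(q)\le\nabla R(z)^T(p-q)+\frac{\ell^2}{2}\le\frac{(h-\ell)\ell}{2}+\frac{\ell^2}{2}=\frac{h\ell}{2}.\qedhere
\]
\end{proof}

Consequently, a step of length $s$ along $\nu$ increases $F$ at least as much as any step of length at most $\psi(s)$ that makes an acute angle with $\nu$.

\begin{lem}[Step Comparison]\label{lem:compare}
Let $0<s\le\sqrt3$, and suppose that $s\nu\in K$, $p\in K$ and $\nu^Tp\ge0$. Then
\[
F(s\nu)-F(p)\ge\frac{\sqrt{1+s^2}}{2s}\bigl(\psi(s)^2-\|p\|^2\bigr).
\]
\end{lem}
\begin{proof}
Let $\xi=\nu^Tp$ and $S=(s^2+\|p\|^2)/(2s)$, so that $\|p\pm s\nu\|^2=2s(S\pm\xi)$. By Lemma~\ref{lem:three} and the Cauchy--Schwarz inequality in $\R^2$,
\[
F(s\nu)-F(p)\ge s-\Bigl(\xi+s\sqrt{S^2-\xi^2}\Bigr)\ge s-S\sqrt{1+s^2}.
\]
By \eqref{eq:psi}, the last expression equals the stated bound.
\end{proof}

Taking for $p$ a closest boundary point gives the main result.

\begin{thm}[Sharp Distance Estimation]\label{thm:main}
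Let Assumption~\ref{ass:basic} hold, let $M>0$, and let $\kappa=M/\|\nabla f(x)\|$.
\begin{enumerate}
\item[(i)] Let $\rho>1$. If $\kappa d(x)\le\Sigma(\rho)$ and $f$ is $M$-smooth on $\overline B(x,\rho d(x))$, then
\[
d(x)\le t(x)\le\rho\,d(x).
\]
\item[(ii)] Let $0<\kappa s\le\sqrt3$. If $f(x)f(x+s\nu)\ge0$ and $f$ is $M$-smooth on $\overline B(x,s)$, then
\[
d(x)\ge\frac{\psi(\kappa s)}{\kappa}=s\sqrt{\frac{2}{\sqrt{1+\kappa^2s^2}}-1}.
\]
\item[(iii)] If $t(x)<\infty$ and $f$ is $M$-smooth on $\overline B(x,t(x))$, then
\[
0\le t(x)-d(x)\le\tfrac12\kappa^2\,t(x)^3 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
We use \eqref{eq:normal}. When $r$ is finite, $p$ denotes a zero of $F$ with $\|p\|=r$.

(i) Since $\Sigma$ is constant on $[\rho_0,\infty)$, we may assume $\rho\le\rho_0$. Let $K$ be the triangle with vertices $0$, $p$ and $\rho r\nu$. As $r\le\Sigma_0<1$, Lemma~\ref{lem:angle} gives $\nu^Tp>0$. Lemma~\ref{lem:compare} and \eqref{eq:link} then give $F(\rho r\nu)\ge F(p)=0$. Because $F(0)<0$, the ray contains a zero of norm at most $\rho r$.

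(ii) Let $s'=\kappa s$ and $K=\overline B(0,s')$. The hypothesis says that $F(s'\nu)\le0$. If $r<\psi(s')$, then $r<\min\{s',1\}$, and Lemmas~\ref{lem:angle} and~\ref{lem:compare} give $F(s'\nu)>0$, a contradiction.

(iii) We must show that $r\ge\tau(1-\tau^2/2)$, which is trivial if $\tau^2\ge2$. Otherwise, (ii) with $s=t(x)$ and the bound $\sqrt{1+\tau^2}\le1+\tau^2/2$ give
\[
\frac{r^2}{\tau^2}\ge\frac{2}{1+\tau^2/2}-1=\frac{1-\tau^2/2}{1+\tau^2/2}\ge\Bigl(1-\frac{\tau^2}{2}\Bigr)^2 .\qedhere
\]
\end{proof}

Part (ii) does not presuppose that $x$ is close to the boundary, nor that $s$ is the first root, or a root at all. It therefore gives a direct test.

\begin{oss}[Verification with one extra forward pass]
Let $1<\rho\le\rho_0$ and $0<\kappa\varepsilon\le\Sigma(\rho)$, and let $f$ be $M$-smooth on $\overline B(x,\rho\varepsilon)$. If $f(x+\rho\varepsilon\nu)$ has the sign of $f(x)$, then $d(x)\ge\varepsilon$ by (ii) and \eqref{eq:link}. Otherwise $d(x)\le\rho\varepsilon$.
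\end{oss}

\subsection{Optimality of the estimation}
The worst classifiers are saddle-shaped quadratics, chosen so that both inequalities in the proof of Lemma~\ref{lem:compare} are equalities.

\begin{thm}[Extremal Classifiers]\label{thm:sharp}
Let $n\ge2$, and consider quadratic polynomials $F$ on $\R^n$ with $F(0)<0$ and $\|\nabla F(0)\|=\|\nabla^2F\|=1$.
\begin{enumerate}
\item[(i)] For each $\rho\in(1,\rho_0]$, one of them has $d(0)=\Sigma(\rho)$ and $t(0)=\rho\,\Sigma(\rho)$.
\item[(ii)] For each $c>\Sigma_0$, one of them has $d(0)<c$ and $t(0)=+\infty$.
\end{enumerate}
Hence, in Theorem~\ref{thm:main}, the value $\Sigma(\rho)$ cannot be increased for any $\rho>1$, part (ii) is attained for each $\kappa s\in(0,\rho_0\Sigma_0]$, and the constant $\frac12$ cannot be decreased.
\end{thm}
\begin{proof}
It suffices to treat $n=2$, since we may add variables on which $F$ does not depend. Identify $\R^2$ with $\mathbb C$.

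(i) Let $w=(\rho^2+1)/(2\rho^2)\in[w_0,1)$ and $\tau=\sqrt{1-w^2}/w=\rho\Sigma(\rho)$. Define
\[
q=\tau,\qquad p=\tau\bigl(w^2+i\sqrt{2w-1-w^4}\bigr).
\]
The radicand equals $(1-w)(w^3+w^2+w-1)$ and is positive. We have $|p|=\tau\sqrt{2w-1}=\psi(\tau)=\Sigma(\rho)$ and $|p\pm q|^2=2\tau^2w(1\pm w)$. Therefore
\[
|p^2-q^2|=2\tau(1-w^2),\qquad \re(p^2-q^2)=2\tau^2(w^4-w).
\]
Set
\[
\omega=\frac{p^2-q^2}{|p^2-q^2|},\qquad G(y)=\re y+\tfrac12\re(\overline\omega y^2).
\]
Then $\nabla G(0)=e_1$, the Hessian of $G$ has eigenvalues $\pm1$, and
\[
G(p)-G(q)=\tau(w^2-1)+\tfrac12|p^2-q^2|=0 .
\]
On the real axis, $G(s)=s+\eta s^2/2$ with $\eta=\re\omega$, and
\begin{equation}\label{eq:slope}
\eta\tau=\frac{w^3-1}{w}<0,\qquad G'(\tau)=1+\eta\tau=\frac{w^3+w-1}{w}\ge0 .
\end{equation}
So $G$ is strictly increasing on $[0,\tau]$. Let $a=G(q)>0$ and $F=G-a$. Then $t(0)=\tau$ and $d(0)\le|p|=\psi(\tau)$. Theorem~\ref{thm:main}(ii) gives $d(0)\ge\psi(\tau)$.

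(ii) Take $w=w_0$. By \eqref{eq:slope}, $a$ is now the maximum of $G$ on the real axis. Since $\|\nabla G(p)-e_1\|=|p|=\Sigma_0<1$, the point $p$ is not critical. Thus there is $p'$ with $|p'|<c$ and $G(p')>a$. The classifier $F=G-G(p')$ vanishes at $p'$ and is negative on the real axis.

For the last assertion, let $c>\Sigma(\rho)$. If $\rho\ge\rho_0$, then (ii) violates \eqref{eq:goal} with $d(0)<c$. If $\rho<\rho_0$, the same is achieved by (i) with some $\rho'\in(\rho,\rho_0]$ such that $\Sigma(\rho')<c$. Finally, in (i) the value $\tau$ ranges over $(0,\rho_0\Sigma_0]$, and $t(0)-d(0)=\tau-\psi(\tau)=\frac12\tau^3+O(\tau^5)$.
\end{proof}

Appendix~\ref{app:compact} modifies these examples far from the origin so that they satisfy all the assumptions of \cite{brau}. Those assumptions therefore do not allow better constants in Theorem~\ref{thm:main}.

\subsection{The radius of the tubular neighborhood}
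Theorem~\ref{thm:main} is a statement about a single sample. To compare it with \eqref{eq:old}, we derive a uniform version that uses derivatives only inside a given tube.

\begin{cor}[Tubular Radius]\label{cor:tube}
Let $f\in C^1(\R^n)$ be $C^2$ on $\Omega_\delta$, with $\|\nabla f\|\ge m>0$ and $\|\nabla^2f\|\le M$ there. For each $\rho\in(1,\frac32]$, Inequality~\eqref{eq:goal} holds on $\Omega_\sigma$ with
\[
\sigma=\min\Bigl\{\delta,\ \Sigma(\rho)\frac mM\Bigr\}.
\]
\end{cor}
\begin{proof}
Let $x\in\Omega_\sigma\setminus\BB$, let $p\in\BB$ be a closest point, and put $d=d(x)$ and $q=x+\rho d\nu$. Then $\kappa d\le\Sigma(\rho)$. The ball $K=\overline B(p,d)$ contains $x$ and lies in $\Omega_\delta$, so $f$ is $M$-smooth on it. Lemma~\ref{lem:angle} gives $\cos\theta\ge\sqrt{1-\Sigma_0^2}>\frac34$, whence
\[
\|q-p\|^2=d^2\bigl(1+\rho(\rho-2\cos\theta)\bigr)\le d^2 .
\]
Thus $K$ contains the triangle with vertices $x,p,q$. This is the only set on which the proof of Theorem~\ref{thm:main}(i) uses smoothness.
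\end{proof}

The single choice $\rho=\sqrt2$ gives the constant $\sqrt{7/18}\approx0.624$. This is more than four times every constant in \eqref{eq:old}, with a smaller factor $\rho$. Appendix~\ref{app:tube} shows that the uniform radius is asymptotically optimal as $\rho\to1$.

\subsection{The optimal robustness certificate}
Theorem~\ref{thm:main}(ii) ignores the size of $f(x)$, while the lower bound in \eqref{eq:esf} ignores the root $t(x)$. The next result makes the best possible use of both.

\begin{thm}[Optimal Certificate]\label{thm:cert}
Let Assumption~\ref{ass:basic} hold, let $f$ be $M$-smooth on $\R^n$, and suppose that $\tau=\kappa t(x)\le1$. With $a$ as in \eqref{eq:kappa}, the number $\eta=2(a-\tau)/\tau^2$ lies in $[-1,1]$. Define $D>0$ by
\[
D^2=\sup_{0<\mu<1}Q(\mu),\qquad Q(\mu)=2a\mu-\frac{\mu^2(1+\eta\mu)}{1-\mu^2}.
\]
Then:
\begin{enumerate}
\item[(i)] $D/\kappa\le d(x)\le t(x)$.
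\item[(ii)] If $n\ge2$, each of these two bounds is attained by an $M$-smooth classifier with the same $f(x)$, $\nabla f(x)$ and $t(x)$. The two classifiers agree on the whole line $x+\R\nu$.
\item[(iii)] $D\ge\psi(\tau)$ and $D\ge\sqrt{1+2a}-1$. The latter inequality is strict unless $\eta=1$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

The function $Q$ is concave, so $D$ is found by a scalar search with no further evaluation of the network. The hypothesis $\tau\le1$ holds whenever the upper bound in \eqref{eq:esf} is defined. In the exceptional case $\eta=1$ we have $\sqrt{1+2a}-1=\tau$, so the earlier lower bound is already exact.

\subsection{Error estimation for non-smooth classifiers}
The gradient of a ReLU network is not continuous. For such models we replace Assumptions~\ref{ass:basic} and~\ref{ass:smooth} by a bound on the relative variation of the gradient.

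\begin{thm}[Non-smooth Estimation]\label{thm:relu}
Let $f$ be locally Lipschitz and differentiable at $x$, with $f(x)\ne0$ and $\nabla f(x)\ne0$. Let $s>0$ and $0\le\gamma<1$, and suppose that
\begin{equation}\label{eq:osc}
\|\nabla f(y)-\nabla f(x)\|\le\gamma\|\nabla f(x)\|\qquad\text{for almost every }y\in B(x,s).
\end{equation}
\begin{enumerate}
\item[(i)] If $d(x)\le s\sqrt{1-\gamma^2}$, then $t(x)\le d(x)/\sqrt{1-\gamma^2}$.
\item[(ii)] If $f(x)f(x+s\nu)\ge0$, then $d(x)\ge s\sqrt{1-\gamma^2}$.
\end{enumerate}
For $n\ge2$, the factor in both conclusions is optimal, even among ReLU networks with one hidden layer.
\end{thm}
\begin{proof}
Write $F(y)=-\sgn(f(x))f(x+y)/\|\nabla f(x)\|=F(0)+\nu^Ty+R(y)$. By \eqref{eq:osc}, $R$ is $\gamma$-Lipschitz on $\overline B(0,s)$. Put $c=\sqrt{1-\gamma^2}$. For $\|p\|\le s$, $0<s'\le s$ and $\ell=\|s'\nu-p\|$,
\begin{align*}
2s'\bigl(F(s'\nu)-F(p)\bigr)&\ge2s'(s'-\nu^Tp)-2\gamma s'\ell\\
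&=(cs')^2-\|p\|^2+(\ell-\gamma s')^2\ \ge\ (cs')^2-\|p\|^2 .
\end{align*}
Take for $p$ a closest zero. In (i), the choice $s'=d(x)/c$ gives $F(s'\nu)\ge0$. In (ii), if $d(x)<cs$, the choice $s'=s$ gives $F(s\nu)>0$, a contradiction.

Optimality is trivial for $\gamma=0$. Otherwise, let $0<b<\gamma$ and
\[
F(y)=y_1-1-\gamma\max\{0,\ \gamma y_1-cy_2-b\}.
\]
Then $\nabla F(0)=e_1$, and \eqref{eq:osc} holds at $x=0$ for every $s$. We have $t(0)=(1-\gamma b)/c^2$, while $F(1,\gamma/c)=0$ gives $d(0)\le1/c$. Hence $t(0)/d(0)\ge(1-\gamma b)/c$, which tends to $1/c$ as $b\to0$.
\end{proof}

This theorem has two consequences for differentiable models. First, let $f$ be merely $C^1$, with $\BB$ compact and free of critical points. Near $\BB$ the gradient is uniformly continuous and bounded away from zero. So \eqref{eq:osc} holds with $\gamma=\sqrt{1-\rho^{-2}}$ and $s=\rho d(x)$ once $d(x)$ is small enough, and \eqref{eq:goal} holds in some tube for every $\rho>1$.

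Second, the anchored condition of \cite{entesari} implies \eqref{eq:osc} with $\gamma=\kappa s$. If $\kappa t(x)<1$, it follows that $d(x)\ge t(x)\sqrt{1-\kappa^2t(x)^2}$. The error is thus cubic under the same hypothesis as \eqref{eq:esf}.

\subsection{Error estimation for multi-class classifiers}
The Closest Boundary strategy inherits the binary estimate with no loss. Only the nearest competing class needs to be regular.

\begin{cor}[Closest Boundary]\label{cor:multi}
In the setting of Section~\ref{sec:multi-def}, let $j\ne l$ satisfy $d_j=d(x,l)$. If $f_l-f_j$ satisfies the hypotheses of Theorem~\ref{thm:main}(i), or those of Theorem~\ref{thm:relu}(i) with $\rho=(1-\gamma^2)^{-1/2}$, then
\[
d(x,l)\le t(x,l)\le\rho\,d(x,l).
\]
\end{cor}
\begin{proof}
The first inequality holds because $d_k\le t_k$ for all $k\ne l$. For the second, $t(x,l)\le t_j\le\rho d_j=\rho d(x,l)$.
\end{proof}

The constants are optimal already for $C=2$. Similarly, the minimum over $j\ne l$ of the binary certificates is a certificate for $d(x,l)$.

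For the Fast Outer Boundary strategy, smoothness of the scores $f_j$ is not enough to obtain any such estimate (Appendix~\ref{app:fob}). The extension in \cite[Section~4.4]{brau} needs regularity of the margin itself.

\section{Numerical Comparison}\label{sec:numbers}
This section evaluates the proved bounds. No experiment on trained networks is involved.

To put \eqref{eq:esf} in the form \eqref{eq:goal}, note that its lower bound says $a\le r+r^2/2$. Its upper bound then gives $\tau\le\rho r$ when $r+r^2/2\le\rho r-\rho^2r^2/2$, that is, when $r\le2(\rho-1)/(\rho^2+1)$. As $\rho\to1$, this radius is of order $\rho-1$, whereas $\Sigma(\rho)\sim\sqrt{2(\rho-1)}$. Table~\ref{tab:radii} lists the three radii.

\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
$\rho$ & $1.01$ & $1.1$ & $1.25$ & $\sqrt2$ & $\rho^*$ & $1.6$ & $2$\\
\midrule
Brau et al., Eq.~\eqref{eq:old} & -- & -- & -- & -- & 0.135 & 0.100 & --\\
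Derived from Eq.~\eqref{eq:esf} & 0.010 & 0.090 & 0.195 & 0.276 & 0.294 & 0.337 & 0.400\\
$\Sigma(\rho)$ (optimal) & 0.140 & 0.406 & 0.558 & 0.624 & 0.633 & 0.646 & 0.647\\
\bottomrule
\end{tabular}
\caption{Distance up to which $t\le\rho d$ is guaranteed. The first row is in units of $m/M$, the others in units of $\|\nabla f(x)\|/M\ge m/M$. Each guarantee also holds for larger $\rho$.}
\label{tab:radii}
\end{table}

For the certificates, take $\kappa=1$. If $a=\tau=0.1$, the lower bound in \eqref{eq:esf} is about $0.0954$ and that of Theorem~\ref{thm:main} is about $0.0995$, so the gap to $t(x)$ is nine times smaller. If $a=\tau=0.5$, the lower bounds from \eqref{eq:esf}, Theorem~\ref{thm:main} and Theorem~\ref{thm:cert} are about $0.414$, $0.444$ and $0.460$.

\section{Conclusions}\label{sec:conclusion}
We determined the worst-case error made by replacing the minimal adversarial perturbation with the first root on the gradient line. For a Lipschitz gradient, this error is cubic in the distance, and $\Sigma(\rho)\|\nabla f(x)\|/M$ is the exact radius within which a factor $\rho$ is guaranteed. As with every curvature certificate, applying the bounds requires a valid constant $M$, such as those computed in \cite{singla,entesari}.

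Two questions are left open. First, a lower bound on $\|\nabla f\|$ over a whole tube carries more information than the gradient at one sample. Corollary~\ref{cor:tube} is shown to be optimal only as $\rho\to1$, and its best constant for fixed $\rho$ is not determined here. Second, it would be useful to know the exact worst case when $k\ge2$ gradients are allowed, which would connect this analysis with iterative certificates.

\appendices
\section{Proof of the Optimal Certificate}\label{app:cert}
The proof rests on a weighted counterpart of Lemma~\ref{lem:three}.

\begin{lem}[Weighted Constraint]\label{lem:weighted}
Let $R$ be $1$-smooth on $\R^n$, with $R(0)=0$ and $\nabla R(0)=0$. For all $u,v\in\R^n$ and $\alpha\ge1\ge\beta\ge0$,
\[
R(\alpha u+\beta v)-\alpha\beta R(u+v)\le\frac{\alpha-\beta}{2}\bigl(\alpha\|u\|^2+\beta\|v\|^2\bigr).
\]
\end{lem}
\begin{proof}
Let $z=u+\beta v$ and $g=\nabla R(z)$. Apply \eqref{eq:taylor} at $z$ to the points $\alpha u+\beta v$, $u+v$, $u$ and $\beta v$. For the last two, also use $|R(y)|\le\frac12\|y\|^2$. This gives
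\begin{align*}
R(\alpha u+\beta v)-R(z)-(\alpha-1)g^Tu&\le\tfrac12(\alpha-1)^2\|u\|^2,\\
-R(u+v)+R(z)+(1-\beta)g^Tv&\le\tfrac12(1-\beta)^2\|v\|^2,\\
R(z)-\beta g^Tv&\le\tfrac12\bigl(\|u\|^2+\beta^2\|v\|^2\bigr),\\
-R(z)+g^Tu&\le\tfrac12\bigl(\|u\|^2+\beta^2\|v\|^2\bigr).
\end{align*}
Sum these with the nonnegative weights $1$, $\alpha\beta$, $\alpha(1-\beta)$ and $\alpha-1$. The terms containing $R(z)$ or $g$ cancel. The coefficient of $\frac12\|u\|^2$ is $(\alpha-1)^2+2\alpha-1-\alpha\beta=\alpha(\alpha-\beta)$. That of $\frac12\|v\|^2$ is $\alpha\beta(1-\beta)^2+\beta^2(2\alpha-1-\alpha\beta)=\beta(\alpha-\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
We use \eqref{eq:normal}. From $F(\tau\nu)=0$ we get $R(\tau\nu)=a-\tau=\eta\tau^2/2$, so $|\eta|\le1$ by \eqref{eq:taylor}. For $0<\mu<1$ put
\[
c_\pm=\frac{1\pm\eta}{2},\qquad \lambda_\pm=\frac{\mu}{1\mp\mu}.
\]
Then $Q(\mu)=\mu(2a-c_+\lambda_+-c_-\lambda_-)$, and
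\begin{equation}\label{eq:ident}
\frac{\lambda_\pm}{\mu}=1\pm\lambda_\pm,\qquad
\lambda_+-\lambda_-=2\lambda_+\lambda_-,\qquad
\lambda_++\lambda_-=\frac{2\lambda_+\lambda_-}{\mu}.
\end{equation}
Call $\mu$ \emph{admissible} if $\lambda_-\le\tau\le\lambda_+$. We show that each admissible $\mu$ gives a lower bound, that these values suffice to reach the supremum, and that the result is attained.

\emph{Step 1: if $\mu$ is admissible, then $r^2\ge Q(\mu)$.}
Since $\lambda_+\ne\lambda_-$, every $y\in\R^n$ can be written as $y=\lambda_+u+\lambda_-v$ with $u+v=\nu$. Lemma~\ref{lem:weighted}, applied to $\tau u$ and $\tau v$ with $\alpha=\lambda_+/\tau$ and $\beta=\lambda_-/\tau$, gives
\[
R(y)\le\frac{\eta(\lambda_+-\lambda_-)}{4}+E,\qquad
E:=\frac{\lambda_+-\lambda_-}{2}\bigl(\lambda_+\|u\|^2+\lambda_-\|v\|^2\bigr).
\]
Comparing the coefficients of $\|u\|^2$, $\|v\|^2$ and $u^Tv$ by means of \eqref{eq:ident}, we obtain the identity
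\[
(u+v)^Ty+E-\frac{\|y\|^2}{2\mu}=\frac{\lambda_++\lambda_-}{4}\,\|u+v\|^2 .
\]
As $u+v=\nu$ is a unit vector, it follows that
\[
F(y)\le-a+\frac{\|y\|^2}{2\mu}+\frac{c_+\lambda_++c_-\lambda_-}{2}=\frac{\|y\|^2-Q(\mu)}{2\mu}.
\]
So every zero of $F$ satisfies $\|y\|^2\ge Q(\mu)$.

\emph{Step 2: the supremum.}
Let $h_\pm(s)=2s\pm s^2$. Then $h_+$ is strictly increasing on $[0,\infty)$ and $h_-$ is strictly increasing on $[0,1]$. We have $2a=c_+h_+(\tau)+c_-h_-(\tau)$ and $\frac{d}{d\mu}(\mu\lambda_\pm)=h_\pm(\lambda_\pm)$. Therefore
\begin{equation}\label{eq:Qprime}
Q'(\mu)=c_+\bigl[h_+(\tau)-h_+(\lambda_+)\bigr]+c_-\bigl[h_-(\tau)-h_-(\lambda_-)\bigr].
\end{equation}
As $\mu$ goes from $0$ to $1$, $\lambda_+$ increases from $0$ to $\infty$ and $\lambda_-$ from $0$ to $\frac12$. Thus $Q'$ decreases from $2a>0$, and $Q$ is concave. There are two cases.

\emph{Case A: $c_+>0$ or $\tau<\frac12$.} Here $Q'$ is negative near $1$, so $D^2=Q(\mu_*)$ at a zero $\mu_*$ of $Q'$. If $\lambda_+<\tau$, both brackets in \eqref{eq:Qprime} are positive. If $\lambda_->\tau$, both are negative. Hence $\mu_*$ is admissible.

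\emph{Case B: $c_+=0$ and $\tau\ge\frac12$.} Here $Q'>0$, so $D^2=\lim_{\mu\to1}Q(\mu)=2a-\frac12$. Every $\mu$ close to $1$ is admissible.

In both cases Step 1 gives $r\ge D$, which proves (i).

\emph{Step 3: the extremal classifiers.}
Choose orthonormal coordinates in which $\nu=(\sqrt{c_+},\sqrt{c_-},0,\dots,0)$, and let
\[
F_1(y)=-a+\nu^Ty+\tfrac12(y_1^2-y_2^2),\qquad
F_2(y)=-a+\nu^Ty+\tfrac\eta2(\nu^Ty)^2 .
\]
Both are $1$-smooth, with value $-a$ and gradient $\nu$ at the origin. At $y=s\nu$ both equal $-a+s+\eta s^2/2$, which is strictly increasing on $[-\tau,\tau]$ and vanishes at $\tau$. So both have first root $\tau$, and the boundary of $F_2$ is at distance $\tau$.

It remains to find a zero $p$ of $F_1$ with $\|p\|=D$. We take it in the plane of the first two coordinates. In Case A let $p=(\lambda_+\sqrt{c_+},\lambda_-\sqrt{c_-})$, evaluated at $\mu_*$. Then $F_1(p)=-Q'(\mu_*)/2=0$. Using $2a=c_+h_+(\lambda_+)+c_-h_-(\lambda_-)$ and \eqref{eq:ident},
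\[
D^2=\mu_*\bigl[c_+\lambda_+(1+\lambda_+)+c_-\lambda_-(1-\lambda_-)\bigr]=c_+\lambda_+^2+c_-\lambda_-^2=\|p\|^2 .
\]
In Case B we have $\nu=e_2$ and $2a=2\tau-\tau^2\ge\frac34$. The point $p=\bigl(\sqrt{2a-3/4},\,1/2\bigr)$ satisfies $F_1(p)=0$ and $\|p\|^2=2a-\frac12=D^2$. Undoing the normalization proves (ii).

For (iii), note that $D$ depends only on $a$ and $\tau$, so we may use $F_1$ on $\R^2$ whatever $n$ is. Theorem~\ref{thm:main}(ii) applied to $F_1$ gives $D\ge\psi(\tau)$. Moreover,
\[
a=\nu^Tp+\tfrac12(p_1^2-p_2^2)\le D+\tfrac12D^2-p_2^2 .
\]
Hence $D\ge\sqrt{1+2a}-1$. The inequality is strict when $\eta<1$, because then $p_2\ne0$.
\end{proof}

\section{Counter Examples}
\subsection{Extremal classifiers with a compact regular boundary}\label{app:compact}
\begin{claim}
Let $F$ be a classifier constructed in Theorem~\ref{thm:sharp}, with $c\le1$ in part (ii), and let $N\ge2$. There is $f\in C^\infty(\R^n)$ that equals $-F$ on $\overline B(0,N)$, is positive outside a ball, has no critical point on its zero set, and has the same $d(0)$ and $t(0)$ as $F$.
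\end{claim}
\begin{proof}
In the plane, $G(y)=y_1+\frac12y^THy$ with $H^2=I$ and $H_{11}=\eta$. Its only critical point is $-He_1$, where $G=-\eta/2$. Using $a=\tau+\eta\tau^2/2$ and \eqref{eq:slope},
\[
\tau\Bigl(a+\frac\eta2\Bigr)=\frac{(1-w)(w^2+w-1)}{2w^3}>0 .
\]
In both parts of the theorem, $F=G-a'$ with $a'\ge a$. So $0$ is a regular value of $F$.

Let $\chi\ge0$ be smooth, vanish exactly on $\overline B(0,N)$, and satisfy $\chi(y)/\|y\|^2\to\infty$ as $\|y\|\to\infty$. By Sard's theorem, the function $F/\chi$ on $\{\|y\|>N\}$ has a regular value $\lambda>0$. Then $f=\lambda\chi-F$ has no critical zero and is positive outside a ball. The finite distances in Theorem~\ref{thm:sharp} are less than $2$, so they are unchanged. If $F<0$ on the whole ray, then $f>0$ there, and $t(0)$ remains infinite.
\end{proof}

\subsection{Asymptotic optimality of the tubular radius}\label{app:tube}
\begin{claim}
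Let $n\ge2$ and $c>1$. There are a classifier $f$ satisfying the assumptions of \cite{brau} and a radius $\delta>0$ with the following property. Let $m=\inf_{\Omega_\delta}\|\nabla f\|$ and $M=\sup_{\Omega_\delta}\|\nabla^2f\|$. For every $\rho>1$ close enough to $1$, Inequality~\eqref{eq:goal} fails at some $x$ with $d(x)<\min\{\delta,\,c\,\Sigma(\rho)m/M\}$.
\end{claim}
\begin{proof}
For $N\ge2$ let
\[
f(y)=\frac{\|y\|^2-N^2}{2N}\,h(y),\qquad h(y)=1+\frac{\tanh(Ny_2)}{N}.
\]
The boundary is the sphere of radius $N$. On it, $\|\nabla f\|=h\ge1-1/N$ and
\[
\nabla^2f=\frac hN I+\frac{ye_2^T+e_2y^T}{N\cosh^2(Ny_2)},\qquad
\|\nabla^2f\|\le\frac hN+\frac{1+|y_2|/N}{\cosh^2(Ny_2)}\le1+\frac2N ,
\]
where we used $|s|\le\cosh^2s$. By continuity we can fix $N$ large, and then $\delta$ small, so that $m/M>c^{-1/2}$.

Let $r=c^{1/2}\Sigma(\rho)$ and $x=(N+r)e_1$, so that $d(x)=r<c\,\Sigma(\rho)m/M$. The angle $\theta$ between $\nabla f(x)$ and $e_1$ satisfies $\tan\theta=r(2N+r)/(2N+2r)$. Since $\BB\subseteq\{y_1\le N\}$, we have $t(x)\ge r\sqrt{1+\tan^2\theta}$. As $\rho\to1$, $r\to0$ and $\tan^2\theta/(\rho^2-1)\to c>1$. So eventually $r<\delta$ and $t(x)>\rho d(x)$.
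\end{proof}

\subsection{The Fast Outer Boundary strategy}\label{app:fob}
\begin{claim}
For each $\rho>1$ there is an affine classifier with three classes for which the Fast Outer Boundary estimate exceeds $\rho\,d(x,l)$ at samples arbitrarily close to the boundary.
\end{claim}
\begin{proof}
Let $N>2\rho$ and $f(y)=(y_1,Ny_2,0)$ on $\R^2$. For $\varepsilon>0$, the sample $x=(-\varepsilon,-2\varepsilon/N)$ has label $3$ and $d(x,3)=2\varepsilon/N$. Near $x$ the margin equals $-y_1$. The strategy therefore moves along $e_1$ and returns $\varepsilon>\rho\,d(x,3)$.
\end{proof}

\end{document}
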